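\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\AL}{\boldsymbol{\alpha}}
\newcommand{\BL}{\boldsymbol{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Boundary Bound for Divide-and-Conquer\\ Kernel Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer solvers for the kernel support vector machine (SVM) train on each cluster separately and concatenate the dual solutions. However, the known error bound, due to Hsieh, Si and Dhillon, grows quadratically with the number of samples near a cluster boundary. In this paper, we prove a bound for every kernel and every partition that contains theirs as a special case. For the Gaussian (RBF) kernel, it shows that the objective error is at most \emph{linear} in the dual mass that the optimal solution places near the boundaries. Consequently, for arbitrary data in fixed dimension, clusters of diameter $O(\varepsilon^{-1}\sqrt{\log n}\,\log\log n)$ bandwidths give relative error $\varepsilon$ whenever the penalty $C$ is at most polynomial in the sample size $n$. We prove that no partition achieves a better order in the worst case, including the $\log\log n$ factor. As an example, for $n$ points spaced $n^{-1/2}$ apart on a line and cut into two halves, the earlier bound is of order $n$, while ours is $O(\sqrt{n\log n}\,\log\log n)$.
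\end{abstract}

\section{Introduction}
Training a kernel SVM requires solving a quadratic program with a dense $n\times n$ matrix, which is expensive for large $n$. The DC-SVM method of \citet{HSD14} clusters the samples, solves one small SVM per cluster, and starts a global solver from the concatenated solution $\bar\AL$. Their main theorem says that the dual objective at $\bar\AL$ exceeds the optimum by at most $C^2D(\pi)/2$, where $D(\pi)$ is the sum of the absolute kernel values between different clusters. This bound charges for \emph{pairs} of samples. If $N$ samples lie within one bandwidth of a boundary point on each side, they contribute order $C^2N^2$, although the optimal value of the whole problem is at most $Cn$ in magnitude. So the guarantee becomes vacuous as the data get denser.

In this paper, we show that it is enough to charge for single support vectors. We introduce a class of weight vectors that are compatible with the kernel matrix. Each such weight damps the terms of $D(\pi)$ exponentially, at a price equal to a weighted sum of the optimal dual variables. The resulting theorem needs no assumption beyond those of \citet{HSD14}, and the zero weight recovers their bound. For the RBF kernel $\exp(-\gamma\|\bx-\bx'\|^2)$, we construct weights that remove the pairwise term entirely, for any partition. What remains is the optimal dual mass in a layer around the cluster boundaries, with an exponential discount outside the layer. In fixed dimension and for large $Cn$, the layer has width $O(\sqrt{\log(Cn)/\gamma}\,\log\log(Cn))$. In any dimension its width is polylogarithmic in $n$ and $C$.

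The new bound is on the same scale as the optimal value, so it yields a relative error guarantee. In fixed dimension, a randomly shifted grid has relative error at most proportional to the width of the layer divided by the side of a cell, whatever the samples and labels are. We also give a dataset on which every partition into clusters of that size has an error of the same order.

Section~\ref{sec:related} reviews earlier work. We prove the general bound in Section~\ref{sec:general} and apply it to the RBF kernel in Section~\ref{sec:rbf}. Section~\ref{sec:tight} contains the matching lower bound and a comparison with the earlier guarantee, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}
The closest results are Theorem~1 of \citet{HSD14}, described above, and their Theorem~3, which restricts $D(\pi)$ to the local and global support vectors. The argument has been carried over to data-adaptive kernels \citep{Liu18} and to optimal margin distribution machines \citep{Wang23}, again with a sum of between-cluster entries. One can also regard the division step as a perturbation of the kernel matrix $K$ to its block-diagonal part $\bar K$. Stability bounds of this type use the spectral norm \citep{CMT10}; for example, \citet{DN26} bound the objective error of a surrogate kernel by $nC^2$ times its spectral error. For a nonnegative kernel we have $n\|K-\bar K\|_2\ge D(\pi)$, so this gives no improvement here. Classical sensitivity bounds for quadratic programs \citep{Daniel73} divide by the smallest eigenvalue. To our knowledge, no earlier bound on this error is linear in the dual mass near the boundaries.

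Another line of research iterates the block-diagonal approximation and proves convergence over many rounds \citep{HSD16,LC17}, whereas we study a single round. Partitioned kernel methods have also been analyzed statistically \citep{MS16,Tandon16}. Those results bound the prediction risk under distributional assumptions, while ours compare with the exact optimum on arbitrary data.

Our proofs borrow several ideas. Testing an optimality condition against exponential weights goes back to \citet{CT73} and \citet{Agmon82}. Related decay estimates for band matrices \citep{DMS84} and for graph-structured programs \citep{SAZ22} have rates governed by a condition number. Our condition on weights is a sector condition, as used for non-symmetric Dirichlet forms \citep{MR92}, and its closure under sums and inverses parallels the convex invertible cones of \citet{CL97}. Grid shifting is a standard device \citep{HM85}. The lower bound uses the theta-function description of Gaussian Toeplitz matrices \citep{Baxter94}, and it was suggested by the known behavior of Gaussian interpolation on a lattice \citep{FFHP08,BW09}.

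\section{Divide and Conquer SVM with a general kernel}
\label{sec:general}
Let $(\bx_i,y_i)\in\R^d\times\{1,-1\}$, $i=1,\dots,n$, be the training data, and let $C>0$. The kernel matrix $K_{ij}=K(\bx_i,\bx_j)$ is positive semidefinite with smallest eigenvalue $\sigma_n$, and $Q_{ij}=y_iy_jK_{ij}$. As in \citet{HSD14}, we consider the dual problem without a bias term,
\begin{equation}
\min_{\AL\in[0,C]^n} f(\AL)=\tfrac12\AL^TQ\AL-\one^T\AL,
\label{eq:dual}
\end{equation}
and fix any minimizer $\AL^*$. Let $\V_1,\dots,\V_k$ be a partition of the indices into nonempty clusters, with $i\in\V_{\pi(i)}$. Let $a^c\in\R^n$ be any minimizer of $f$ among the feasible vectors supported on $\V_c$. The divide-and-conquer solution and its error are
\[
\bar\AL=\sum_{c=1}^k a^c,\qquad \Delta=f(\bar\AL)-f(\AL^*).
\]
The bound we want to improve is $\Delta\le C^2D(\pi)/2$, where $D(\pi)=\sum_{\pi(i)\ne\pi(j)}|K_{ij}|$. Sums of this form always run over ordered pairs, and $\|\cdot\|$ is the Euclidean norm.

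The optimality condition for \eqref{eq:dual} is
\begin{equation}
(t-\alpha_i^*)\big((Q\AL^*)_i-1\big)\ge0\qquad\text{for all } i \text{ and all } t\in[0,C].
\label{eq:kkt}
\end{equation}
Summing it over $i$ with $t=\bar\alpha_i$, and then with $t=0$, gives
\begin{equation}
\Delta\ge\tfrac12(\bar\AL-\AL^*)^TQ(\bar\AL-\AL^*)\ge\tfrac12\sigma_n\|\bar\AL-\AL^*\|^2,
\qquad \one^T\AL^*\le2|f(\AL^*)|.
\label{eq:basic}
\end{equation}
The vector $a^c$ satisfies the analogue of \eqref{eq:kkt} on $\V_c$ and vanishes elsewhere. Put
\[
M=Q+\frac1{5C}I.
\]
Taking $t=0$ and using $a_i\le C$, we get
\begin{equation}
a_i(Ma)_i\le\tfrac65a_i\qquad\text{for all } i\text{ and all } a\in\{\AL^*,a^1,\dots,a^k\}.
\label{eq:energy}
\end{equation}
This inequality bounds a quadratic quantity by a linear one in every coordinate. Our plan is to sum it against weights that are concentrated near the cluster boundaries.

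{\bf Admissible Weights. }
For a nonnegative vector $g\in\R^n$, define the bilinear form
\[
[u,v]_g=\sum_i g_iu_i(Mv)_i,
\]
which need not be symmetric. We call $g$ \emph{admissible} if
\begin{equation}
[u,u]_g\ge0\quad\text{and}\quad [u,v]_g^2\le2\,[u,u]_g\,[v,v]_g\qquad\text{for all }u,v\in\R^n.
\label{eq:admissible}
\end{equation}
This property does not depend on the labels or on the partition. Below, functions and quotients of vectors are taken entrywise, and $\hat g=\min\{1,g\}$.

\begin{lemma}
\label{lem:cone}
(a) Nonnegative constant vectors are admissible, and so are nonnegative linear combinations of admissible vectors. If $g$ is admissible, then so is $g/(1+g)$, and so is $1/g$ when all entries of $g$ are positive.

(b) If $g$ is admissible and $X=\diag(e^{-g})$, then $M-XMX$ is positive semidefinite.
\end{lemma}
\begin{proof}
(a) Constants are admissible because $M$ is positive definite, and scaling preserves \eqref{eq:admissible}. For a sum, the Cauchy--Schwarz inequality gives
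\[
|[u,v]_{g+h}|\le\sqrt{2[u,u]_g[v,v]_g}+\sqrt{2[u,u]_h[v,v]_h}\le\sqrt{2[u,u]_{g+h}[v,v]_{g+h}}.
\]
The claim for $1/g$ follows from the identity $[u,v]_{1/g}=[v/g,u/g]_g$. Finally, \eqref{eq:admissible} is preserved under limits, and $g/(1+g)$ is the limit of $(1+(g+t)^{-1})^{-1}$ as $t\downarrow0$.

(b) For $u\in\R^n$, let $u(t)=\diag(e^{-tg})u$. The derivative of $u(t)^TMu(t)$ is $-2[u(t),u(t)]_g\le0$. Now compare $t=0$ with $t=1$.
\end{proof}

The next lemma says that a subproblem cannot place much more weighted mass than the whole problem does. It will let us express the error in terms of $\AL^*$, which does not depend on the partition.

\begin{lemma}
\label{lem:compare}
For every admissible $g$ and every cluster $c$, we have $g^Ta^c\le3g^T\AL^*$ and $\hat g^Ta^c\le6\hat g^T\AL^*$.
\end{lemma}
\begin{proof}
Write $a=a^c$. Take $t=a_i$ in \eqref{eq:kkt}, multiply by $g_i$ and sum over $i$:
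\[
g^Ta-g^T\AL^*\le\sum_ig_i(a_i-\alpha_i^*)(Q\AL^*)_i
=[a,\AL^*]_g-[\AL^*,\AL^*]_g+\frac1{5C}\sum_ig_i\alpha_i^*(\alpha_i^*-a_i).
\]
The last term is at most $\frac15g^T\AL^*$. By \eqref{eq:admissible}, the inequality $\sqrt{2st}\le s/2+t$, and \eqref{eq:energy},
\[
[a,\AL^*]_g-[\AL^*,\AL^*]_g\le\tfrac12[a,a]_g\le\tfrac35g^Ta.
\]
Hence $\frac25g^Ta\le\frac65g^T\AL^*$, which is the first claim. For the second, apply the first to $g/(1+g)$ and use $g/(1+g)\le\hat g\le2g/(1+g)$.
\end{proof}

{\bf Error Bound. }
We can now prove the general theorem.

\begin{theorem}
\label{thm:general}
For each pair of distinct clusters choose an admissible weight $g^{cc'}=g^{c'c}$. For $i\in\V_c$ and $j\in\V_{c'}$, put $\eta_{ij}=\exp(-g^{cc'}_i-g^{cc'}_j)$. Define
\[
B_g=\sum_{i=1}^n\alpha_i^*\sum_{c<c'}\min\{1,g_i^{cc'}\},\qquad
E_g=\frac12\sum_{\pi(i)\ne\pi(j)}\eta_{ij}|K_{ij}|\max\{\bar\alpha_i\bar\alpha_j,\alpha_i^*\alpha_j^*\}.
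\]
Then
\[
\tfrac12\sigma_n\|\bar\AL-\AL^*\|^2\le f(\bar\AL)-f(\AL^*)\le\tfrac{78}5B_g+E_g.
\]
\end{theorem}
\begin{proof}
The left inequality is in \eqref{eq:basic}. Let $\bar f(\AL)=f(\AL)-\frac12\sum_{\pi(i)\ne\pi(j)}Q_{ij}\alpha_i\alpha_j$. This function separates over the clusters, so $\bar\AL$ minimizes it on $[0,C]^n$ \citep[Lemma~1]{HSD14}. Therefore every feasible $\BL$ satisfies
\begin{equation}
f(\bar\AL)=\bar f(\bar\AL)+\sum_{c<c'}(a^c)^TQa^{c'}
\le f(\BL)-\frac12\sum_{\pi(i)\ne\pi(j)}Q_{ij}\beta_i\beta_j+\sum_{c<c'}(a^c)^TQa^{c'}.
\label{eq:split}
\end{equation}

We first bound the interaction of two clusters. Fix $c<c'$, and let $g=g^{cc'}$, $X=\diag(e^{-g})$ and $N=M-XMX$. For $a\in\{a^c,a^{c'}\}$ put $p=(I-X)a$. By \eqref{eq:energy} and Lemma~\ref{lem:compare},
\[
a^TNa=2p^TMa-p^TMp\le2\sum_i(1-e^{-g_i})a_i(Ma)_i\le\tfrac{12}5\hat g^Ta\le\tfrac{72}5\hat g^T\AL^*.
\]
The matrix $N$ is positive semidefinite by Lemma~\ref{lem:cone}, so the same upper bound holds for $(a^c)^TNa^{c'}$. Since $a^c$ and $a^{c'}$ have disjoint supports,
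\begin{equation}
(a^c)^TQa^{c'}=(a^c)^T(N+XMX)a^{c'}\le\tfrac{72}5\hat g^T\AL^*+\sum_{i\in\V_c,\,j\in\V_{c'}}Q_{ij}\eta_{ij}\bar\alpha_i\bar\alpha_j.
\label{eq:cross}
\end{equation}

Next we choose $\BL$. Let $\chi=\exp(-\sum_{c<c'}g^{cc'})$ and $\beta_i=\chi_i\alpha_i^*$. This vector is feasible, and Lemma~\ref{lem:cone} gives $\BL^TM\BL\le(\AL^*)^TM\AL^*$. Hence
\begin{equation}
f(\BL)-f(\AL^*)\le\frac1{10C}\sum_i(1-\chi_i^2)(\alpha_i^*)^2+\sum_i(1-\chi_i)\alpha_i^*
\le\tfrac65\sum_i(1-\chi_i)\alpha_i^*\le\tfrac65B_g.
\label{eq:cutoff}
\end{equation}
Substituting \eqref{eq:cross} and \eqref{eq:cutoff} into \eqref{eq:split}, we obtain
\[
\Delta\le\tfrac{78}5B_g+\frac12\sum_{\pi(i)\ne\pi(j)}Q_{ij}\big(\eta_{ij}\bar\alpha_i\bar\alpha_j-\beta_i\beta_j\big).
\]
The last term is at most $E_g$, because $0\le\beta_i\beta_j\le\eta_{ij}\alpha_i^*\alpha_j^*$.
\end{proof}

With all weights equal to zero, $B_g=0$ and $E_g\le C^2D(\pi)/2$, and only local or global support vectors contribute to $E_g$. Thus Theorem~\ref{thm:general} contains Theorems~1 and~3 of \citet{HSD14}, including their bounds on $\|\bar\AL-\AL^*\|$. At the other extreme, constant weights tending to infinity give $\Delta\le8k(k-1)\one^T\AL^*$ for every kernel. The main gain comes from weights that are large at the boundaries and small elsewhere, which we construct next.

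\section{Divide and Conquer SVM with the RBF kernel}
\label{sec:rbf}
From now on $K(\bx,\bx')=\exp(-\gamma\|\bx-\bx'\|^2)$ with $\gamma>0$. Define
\begin{equation}
\Lambda=\log\big(80(1+Cn)\big),\quad \ell=\sqrt{8\Lambda/\gamma},\quad m=\min\{22d,\,3\log n\},\quad W=\ell\,\big(m+\log(2\Lambda)\big).
\label{eq:params}
\end{equation}
Note that $\Lambda>4$ and $W\ge\ell$. The length $W$ will be the width of the boundary layer.

{\bf Constructing the Weights. }
We start from exponentials of small slope.

\begin{lemma}
\label{lem:exp}
If $p\in\R^d$ and $\|p\|\le4/\ell$, then the weight $g_i=\exp(p^T\bx_i)$ is admissible.
\end{lemma}
\begin{proof}
Let $\omega\sim\mathcal N(0,2\gamma I)$, $\xi=\omega^Tp/(4\gamma)$ and $\mu=\exp(\|p\|^2/(16\gamma))$. Completing the square gives, for all $z\in\R^d$,
\[
e^{p^Tz/2-\gamma\|z\|^2}=\mu\,e^{-\gamma\|z-p/(4\gamma)\|^2}=\mu\,\E\big[e^{-\ii\xi}e^{\ii\omega^Tz}\big].
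\]
For $u\in\R^n$ put $\tilde u_j=y_j\sqrt{g_j}\,u_j$ and $F_u=\sum_j\tilde u_je^{\ii\omega^T\bx_j}$. Using the identity with $z=\bx_i-\bx_j$, we get
\begin{equation}
[u,v]_g=\mu\,\E\big[e^{-\ii\xi}F_u\overline{F_v}\big]+\frac{\tilde u^T\tilde v}{5C}.
\label{eq:fourier}
\end{equation}
Let $H(u)=\mu\,\E|F_u|^2+\|\tilde u\|^2/(5C)$. The Cauchy--Schwarz inequality gives $[u,v]_g^2\le H(u)H(v)$, so it suffices to prove $[u,u]_g\ge H(u)/\sqrt2$.

Since $\|p\|^2\le2\gamma/\Lambda$, we have $\mu\le e^{1/32}<1.04$, and $\xi$ is a centered Gaussian of variance at most $1/(4\Lambda)$. Thus
\[
\Pr(|\xi|>\pi/4)\le2e^{-\pi^2\Lambda/8}\le2e^{-\Lambda}\le\frac1{40Cn}.
\]
Outside this event $\cos\xi\ge1/\sqrt2$, and we always have $|F_u|^2\le n\|\tilde u\|^2$. Taking real parts in \eqref{eq:fourier},
\[
[u,u]_g-\frac{H(u)}{\sqrt2}
=\mu\,\E\Big[\Big(\cos\xi-\frac1{\sqrt2}\Big)|F_u|^2\Big]+\Big(1-\frac1{\sqrt2}\Big)\frac{\|\tilde u\|^2}{5C}
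\ge\Big(\frac{0.29}5-\frac{2.08}{40}\Big)\frac{\|\tilde u\|^2}C\ge0.\qedhere
\]
\end{proof}

Sums and reciprocals of these exponentials can follow a boundary of any shape.

\begin{lemma}
\label{lem:majorant}
Let $s\in\R^n$ be positive, with $s_j\le s_i\exp(\|\bx_i-\bx_j\|/\ell)$ for all $i,j$. Then there is an admissible $g$ with $s\le g\le e^ms$.
\end{lemma}
\begin{proof}
Suppose we have a finite subset $U$ of the unit ball, a set $J$ of indices, and numbers $\rho,S\ge0$ such that, for all $i,j$,
\[
\max_{u\in U}u^T(\bx_i-\bx_j)\ge\tfrac12\|\bx_i-\bx_j\|,\qquad
\min_{z\in J}\|\bx_i-\bx_z\|\le\rho,\qquad
\sum_{z\in J}e^{-\|\bx_i-\bx_z\|/\ell}\le S.
\]
For $z\in J$ define $h^z_i=\big(\sum_{u\in U}e^{4u^T(\bx_i-\bx_z)/\ell}\big)^{-1}$. This weight is admissible by Lemmas~\ref{lem:cone} and~\ref{lem:exp}, and
\[
|U|^{-1}e^{-4\|\bx_i-\bx_z\|/\ell}\le h_i^z\le e^{-2\|\bx_i-\bx_z\|/\ell}.
\]
Let $g=|U|e^{5\rho/\ell}\sum_{z\in J}s_zh^z$, which is admissible. Keeping one term with $\|\bx_i-\bx_z\|\le\rho$ shows $g_i\ge s_i$. Also $s_zh_i^z\le s_ie^{-\|\bx_i-\bx_z\|/\ell}$, so $g_i\le|U|e^{5\rho/\ell}S\,s_i$. We now make two choices, and use the one with the smaller factor $|U|e^{5\rho/\ell}S$.

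First, let $U$ consist of $0$ and the normalized nonzero differences of samples. Let $J$ contain all indices, and take $\rho=0$ and $S=n$. The factor is at most $n^3$.

Second, let $U$ be a maximal $1$-separated subset of the unit sphere. Comparing volumes gives $|U|\le3^d$, and by maximality every unit vector has inner product at least $1/2$ with some $u\in U$. Let $\rho=4d\ell$, and let $J$ index a maximal $\rho$-separated set of samples. Comparing volumes again, a ball of radius $t\ell$ contains at most $(1+t/(2d))^d\le e^{t/2}$ of these samples. So we may take $S=\int_0^\infty e^{t/2}e^{-t}\,dt=2$. The factor is at most $2\cdot3^de^{20d}\le e^{22d}$.
\end{proof}

{\bf Boundary Bound. }
Write $\dist(\bx,\V_c)=\min_{j\in\V_c}\|\bx-\bx_j\|$, and let
\[
r_i^{cc'}=\max\{\dist(\bx_i,\V_c),\ \dist(\bx_i,\V_{c'})\}
\]
be the radius of the smallest ball around $\bx_i$ that meets both clusters. We define the \emph{boundary mass} of the partition by
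\[
B(\pi)=\sum_{i=1}^n\alpha_i^*\sum_{c<c'}\min\big\{1,\ e^{(W-r_i^{cc'})/\ell}\big\}.
\]
A support vector is counted once for each pair of clusters within distance $W$ of it, and other pairs are discounted exponentially. Replacing $\alpha_i^*$ by $C$ gives an upper bound that can be computed before training.

\begin{theorem}
\label{thm:rbf}
For the RBF kernel, any data, any $C>0$ and any partition,
\[
0\le f(\bar\AL)-f(\AL^*)\le16B(\pi)\qquad\text{and}\qquad\sigma_n\|\bar\AL-\AL^*\|^2\le32B(\pi).
\]
\end{theorem}
\begin{proof}
We have $|r_i^{cc'}-r_j^{cc'}|\le\|\bx_i-\bx_j\|$. So Lemma~\ref{lem:majorant}, applied to $s_i=2\Lambda\exp(-r_i^{cc'}/\ell)$, provides admissible weights with
\[
2\Lambda e^{-r_i^{cc'}/\ell}\le g_i^{cc'}\le e^{(W-r_i^{cc'})/\ell}.
\]
We use them in Theorem~\ref{thm:general}. The upper estimate gives $B_g\le B(\pi)$.

To bound $E_g$, take $i\in\V_c$ and $j\in\V_{c'}$ with $c\ne c'$, and put $t=\|\bx_i-\bx_j\|/\ell$. Both $r_i^{cc'}$ and $r_j^{cc'}$ are at most $t\ell$, so both $g_i^{cc'}$ and $g_j^{cc'}$ are at least $2\Lambda e^{-t}$. Moreover $K_{ij}=e^{-8\Lambda t^2}$. Since $4e^{-t}+8t^2\ge4-4t+8t^2\ge1+t$,
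\[
\eta_{ij}K_{ij}\le e^{-\Lambda(1+t)}\le e^{-\Lambda}e^{-t}\le e^{-\Lambda}\hat g_i^{cc'}.
\]
Now use $\max\{\bar\alpha_i\bar\alpha_j,\alpha_i^*\alpha_j^*\}\le C(\bar\alpha_i+\alpha_i^*)$, sum over $j$, and apply Lemma~\ref{lem:compare} to $a^c$ and $a^{c'}$:
\[
E_g\le\frac{Cne^{-\Lambda}}2\sum_{c<c'}\ \sum_{i\in\V_c\cup\V_{c'}}\hat g_i^{cc'}(\bar\alpha_i+\alpha_i^*)\le\frac{6+6+1}{160}B_g.
\]
Both claims follow, since $\frac{78}5+\frac{13}{160}<16$.
\end{proof}

Theorem~\ref{thm:rbf} makes no assumption on how the clusters were found. In particular, it applies to kernel kmeans and to every level of the multilevel algorithm of \citet{HSD14}.

{\bf Choosing the Partition. }
Since $B(\pi)$ is linear in $\AL^*$, it is small on average if each sample is unlikely to lie near a boundary. A partition with this property can be chosen without looking at the data.

\begin{theorem}
\label{thm:grid}
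Divide $\R^d$ into cubes of side $L\ge24dW$ by a grid with a uniformly random shift, and let each cube that contains samples define a cluster. For the RBF kernel and any data,
\[
\E\big[f(\bar\AL)-f(\AL^*)\big]\le\frac{384\,dW}L\,|f(\AL^*)|.
\]
\end{theorem}
\begin{proof}
Let $k_i(r)\ge1$ be the number of clusters within distance $r$ of $\bx_i$. Exactly $\binom{k_i(r)}2$ pairs of clusters have $r_i^{cc'}\le r$. So the coefficient of $\alpha_i^*$ in $B(\pi)$ is
\[
b_i=\int_0^\infty\binom{k_i(W+t\ell)}2e^{-t}\,dt.
\]
We have $k_i(r)\le\prod_{l=1}^d(1+Z_l)$, where $Z_l$ counts the grid hyperplanes orthogonal to the $l$-th axis within distance $r$ of $\bx_i$. The $Z_l$ are independent with mean $p=2r/L$. Each lies in $\{\lfloor p\rfloor,\lfloor p\rfloor+1\}$, so its variance is at most $p$. Hence
\[
\E\,k_i(r)^2\le(1+3p+p^2)^d\le e^{6dr/L}.
\]
Put $\tau=6dW/L\le1/4$. Using $\binom N2\le(N^2-1)/2$ for $N\ge1$, and $\ell\le W$, we get
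\[
\E\,b_i\le\frac12\Big(\frac{e^\tau}{1-\tau}-1\Big)\le\frac12\Big(\frac1{(1-\tau)^2}-1\Big)\le2\tau.
\]
The vector $\AL^*$ does not depend on the shift. By Theorem~\ref{thm:rbf} and \eqref{eq:basic}, $\E\Delta\le32\tau\,\one^T\AL^*\le64\tau|f(\AL^*)|$.
\end{proof}

For fixed $d$ and $C\le n^{O(1)}$, we have $W=O(\sqrt{\log n/\gamma}\,\log\log n)$. The expected relative error is then
\begin{equation}
O\Big(\frac{\sqrt{\log n}\,\log\log n}{\sqrt\gamma\,L}\Big),
\label{eq:rate}
\end{equation}
however dense the samples are and however small $\sigma_n$ is.

\section{Tightness Results}
\label{sec:tight}
We now show that the order \eqref{eq:rate} cannot be improved, even if the partition is chosen with full knowledge of the data and of $\AL^*$.

{\bf Dataset. }
Let $d=1$, $\gamma=1$ and $C=n$, and put
\begin{equation}
\lambda=\tfrac13\log n,\qquad x_j=j/\sqrt\lambda,\qquad y_j=(-1)^j,\qquad j=1,\dots,n.
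\label{eq:data}
\end{equation}
Throughout, $n$ is sufficiently large. Other values of $\gamma$ and $d$ are obtained by rescaling the line and embedding it in $\R^d$.

For a finitely supported sequence $u$ on $\Z$, write $\mathcal Fu(\xi)=\sum_ju_je^{\ii j\xi}$. The matrix $Q$ is Toeplitz, and for $u\in\R^n$,
\[
u^TQu=\frac1{2\pi}\int_{-\pi}^\pi q(\xi)|\mathcal Fu(\xi)|^2\,d\xi,\qquad q(\xi)=\sum_{j\in\Z}(-1)^je^{-j^2/\lambda}e^{\ii j\xi}.
\]
The Poisson summation formula and Jacobi's triple product give, respectively,
\[
q(\xi)=\sqrt{\pi\lambda}\sum_{l\in\Z\text{ odd}}e^{-\lambda(\xi-\pi l)^2/4},\qquad
\frac{q(\xi)}{q(0)}=\prod_{l\ge1\text{ odd}}\Big(1+\frac{\sin^2(\xi/2)}{\sinh^2(l/(2\lambda))}\Big).
\]
Let $A=1/q(0)$ and $b=\lceil5\lambda^2\rceil$. By the first formula, $q(0)$ lies between $2$ and $3$ times $\sqrt{\pi\lambda}\,e^{-\pi^2\lambda/4}$. In particular, $A\le n^{\pi^2/12}\le C$. For $|\xi|\le\pi$, we keep the largest term of the sum and use $(\pi-|\xi|)^2\le\pi^2-\pi|\xi|$. In the product, we use $\sinh t\ge t$ and $\sum_{l\ge1\text{ odd}}l^{-2}=\pi^2/8$. This gives
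\begin{equation}
\max\Big\{1,\ \tfrac13e^{\pi\lambda|\xi|/4}\Big\}\le A\,q(\xi)\le e^{b\sin^2(\xi/2)}\qquad(|\xi|\le\pi).
\label{eq:symbol}
\end{equation}

{\bf Global Solution. }
We first show that almost all optimal dual variables are at least $A/2$.

\begin{lemma}
\label{lem:global}
For the data \eqref{eq:data}, $\sigma_n\ge1/A$ and $|f(\AL^*)|\le An/2$. At most $4b$ indices satisfy $\alpha_i^*<A/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:symbol}, $\sigma_n\ge1/A$. Therefore
\begin{equation}
f(\AL^*)\ge\frac1{2A}\|\AL^*-A\one\|^2-\frac{An}2,
\label{eq:quad}
\end{equation}
which bounds $|f(\AL^*)|$ because $f(\AL^*)\le0$. Let $u$ be $A$ times the convolution of the indicator of $\{1,\dots,n-b\}$ with the binomial distribution with parameters $b$ and $1/2$. Then $u$ is feasible and $\one^Tu=A(n-b)$. The convolution multiplies the squared modulus of the Fourier transform by $\cos^{2b}(\xi/2)\le e^{-b\sin^2(\xi/2)}$. So \eqref{eq:symbol} and Parseval's identity give $u^TQu\le A(n-b)$. Thus $f(\AL^*)\le f(u)\le-A(n-b)/2$. Now \eqref{eq:quad} yields $\|\AL^*-A\one\|^2\le A^2b$, and the last claim follows.
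\end{proof}

{\bf Local Solutions. }
In contrast, a local dual variable is small when its cluster misses many nearby lattice points.

\begin{lemma}
\label{lem:local}
For the data \eqref{eq:data} there is a number $\Gamma=O(\lambda)$ with the following property. For every partition, every $i\in\V_c$ and every finite $J\subset\Z\setminus\V_c$,
\[
\bar\alpha_i\le\Gamma AP,\qquad\text{where } P=\prod_{j\in J}\tanh\big(2|i-j|/\lambda\big).
\]
\end{lemma}
\begin{proof}
Since $M$ is positive definite, there is a vector $u$ supported on $\V_c$ with $(Mu)_i=1$ and $(Mu)_j=0$ for $j\in\V_c\setminus\{i\}$. It satisfies $u_i=u^TMu>0$ and $u^TQu\le u_i$. We first show that $u_i\le AP^2$.

Let $v$ be any real sequence supported on $J\cup\{i\}$ with $v_i=1$. Then $u_i=\sum_ju_jv_j$, so Parseval's identity and the Cauchy--Schwarz inequality give
\[
u_i^2\le(u^TQu)\cdot\frac1{2\pi}\int_{-\pi}^\pi\frac{|\mathcal Fv(\xi)|^2}{q(\xi)}\,d\xi.
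\]
By \eqref{eq:symbol}, $1/q(\xi)\le3A\sech(\pi\lambda\xi/4)$ on $[-\pi,\pi]$. We insert this bound, extend the integral to $\R$, and use $\int_\R e^{\ii j\xi}\sech(\pi\lambda\xi/4)\,d\xi=(4/\lambda)\sech(2j/\lambda)$. With $t_j=2j/\lambda$, we obtain
\[
u_i\le\frac{6A}{\pi\lambda}\sum_{j,l}v_jv_l\sech(t_j-t_l).
\]
We have $\sech(t_j-t_l)=2\sqrt{z_jz_l}/(z_j+z_l)$ for $z_j=e^{2t_j}$. So Cauchy's determinant formula gives $\det[\sech(t_j-t_l)]=\prod_{j<l}\tanh^2(t_j-t_l)>0$ on every finite index set. The minimum of the quadratic form subject to $v_i=1$ is a Schur complement, namely the determinant on $J\cup\{i\}$ divided by the determinant on $J$. This ratio is $P^2$. Hence $u_i\le AP^2$ once $\lambda\ge2$.

Now let $a=a^c$ and $g_j=\sech(4(x_j-x_i)/\ell)$. This weight is admissible by Lemmas~\ref{lem:cone} and~\ref{lem:exp}, and $g_i=1$. Since $a$ and $u$ are supported on $\V_c$, we have $[a,u]_g=a_i$ and $[u,u]_g=u_i$. By \eqref{eq:admissible} and \eqref{eq:energy},
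\begin{equation}
a_i^2\le\tfrac{12}5(g^Ta)\,u_i\le\Gamma\|a\|_\infty AP^2,\qquad
\text{where }\Gamma=\frac{12}5\sum_{j\in\Z}\sech\Big(\frac{4j}{\ell\sqrt\lambda}\Big).
\label{eq:pointwise}
\end{equation}
Here $\ell=O(\sqrt\lambda)$, so $\Gamma=O(\lambda)$. Applying \eqref{eq:pointwise} at a largest entry of $a$, with $J$ empty, gives $\|a\|_\infty\le\Gamma A$. Substituting this back into \eqref{eq:pointwise} proves the lemma.
\end{proof}

{\bf Lower Bound. }
It remains to count the samples on which the two solutions disagree.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$. For the data \eqref{eq:data}, every $0<L\le\sqrt n$ and every partition into clusters of diameter at most $L$,
\[
f(\bar\AL)-f(\AL^*)\ge\tfrac12\sigma_n\|\bar\AL-\AL^*\|^2\ge c_0\min\Big\{1,\ \frac{\sqrt{\log n}\,\log\log n}L\Big\}\,|f(\AL^*)|.
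\]
\end{theorem}
\begin{proof}
Let $w=\lfloor\frac18\lambda\log\lambda\rfloor$, so that $w\ge2\lambda$ for large $n$. Call an index $i$ \emph{exposed} if at least $\lambda$ integers in $[i-w,i+w]$ lie outside its cluster. For each such integer $j$,
\[
\tanh(2|i-j|/\lambda)\le1-e^{-4w/\lambda}\le1-\lambda^{-1/2}.
\]
By Lemma~\ref{lem:local}, an exposed index has $\bar\alpha_i\le\Gamma Ae^{-\sqrt\lambda}\le A/4$.

Two unexposed indices that differ by at most $w$ belong to the same cluster. Indeed, their windows share more than $2\lambda$ integers, so some integer lies in both of their clusters.

Let $T=\lceil L\sqrt\lambda\rceil+2w$. We claim that every block of $T$ consecutive indices contains at least $w$ exposed ones. If not, there is an unexposed index among the first $w$ and another among the last $w$, and successive unexposed indices differ by at most $w$. All the unexposed indices of the block then lie in one cluster. Its diameter is at least $(T-2w+1)/\sqrt\lambda>L$, a contradiction.

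By Lemma~\ref{lem:global}, at least $w\lfloor n/T\rfloor-4b$ indices therefore satisfy $\alpha_i^*-\bar\alpha_i\ge A/4$. For large $n$ this count is at least $nw/(2T)$, because $n/T\ge n^{1/3}$ and $b=O(\log^2n)$. Using Lemma~\ref{lem:global} again,
\[
\tfrac12\sigma_n\|\bar\AL-\AL^*\|^2\ge\frac1{2A}\cdot\frac{A^2}{16}\cdot\frac{nw}{2T}\ge\frac w{32T}\,|f(\AL^*)|.
\]
Finally, $T\le L\sqrt\lambda+3w$ gives $w/T\ge\frac14\min\{1,w/(L\sqrt\lambda)\}$, and $w/\sqrt\lambda=\Theta(\sqrt{\log n}\,\log\log n)$. Together with \eqref{eq:basic}, this proves the theorem.
\end{proof}

For fixed $d$, Theorems~\ref{thm:grid} and~\ref{thm:lower} match up to a constant factor over their common range of $L$. It also follows that the width $W$ in Theorem~\ref{thm:rbf} cannot be replaced by a width $W'$ of smaller order, even with a larger constant in place of $16$. Otherwise the proof of Theorem~\ref{thm:grid} would apply with $\max\{W',\ell\}$ and contradict Theorem~\ref{thm:lower}.

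The large value of $C$ is not essential for the objective error. Take $C=1$ and repeat each sample $n$ times. Then $f$ depends only on the total dual mass at each location, which ranges over $[0,n]$. So $\Delta$ and $f(\AL^*)$ are unchanged for every partition that keeps identical samples together.

{\bf Comparison with the Pairwise Bound. }
On the data \eqref{eq:data}, any partition with $k\ge2$ separates two neighboring samples. Hence $C^2D(\pi)/2\ge n^2e^{-1/\lambda}>|f(\AL^*)|$, and the pairwise bound does not even show that $\bar\AL$ is better than the zero vector. Theorem~\ref{thm:grid} gives the correct order of the error on these data.

For a simpler example, let $d=1$, $\gamma=C=1$ and $x_i=i/\sqrt n$, with arbitrary labels, and cut the samples into a left and a right half. The $\lfloor\sqrt n\rfloor$ samples nearest to the cut on each side already give $C^2D(\pi)/2\ge e^{-4}\lfloor\sqrt n\rfloor^2=\Omega(n)$. On the other hand, $r_i^{12}$ is at least the distance from $x_i$ to the cut, so $B(\pi)=O(\sqrt n\,W)$. Theorem~\ref{thm:rbf} gives $\Delta=O(\sqrt{n\log n}\,\log\log n)$.

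Such gains require a new quantity, since the constant in $C^2D(\pi)/2$ cannot be lowered. To see this, put $k$ copies of one labeled sample in separate clusters, with $C=1$. Then $\bar\AL=\one$ and $\one^T\AL^*=1$. So $\Delta=(k-1)^2/2$, while $C^2D(\pi)/2=B(\pi)=k(k-1)/2$. The same example shows that $B(\pi)$ must count pairs of clusters. When $C$ is very small or the clusters are well separated, the pairwise bound can be smaller than $16B(\pi)$; Theorem~\ref{thm:general} contains both.

\section{Conclusions}
\label{sec:conclusion}
We have strengthened the error bound of \citet{HSD14} for the divide-and-conquer kernel SVM. The new bound holds for every kernel, and it exchanges between-cluster kernel values for a weighted sum of the optimal dual variables. For the RBF kernel, the error of any partition is at most $16$ times its boundary mass. In fixed dimension this determines, up to constants, the cluster diameter that a given relative error requires in the worst case. We have not optimized the constants, which are too large to give useful numerical certificates at typical bandwidths. The best dependence on the dimension remains open.

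\end{document}
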